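# When does a Gauss–Newton range filter keep its target? Sharp noise thresholds and the equilateral triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study, from arbitrary initial estimates, the range filter whose gain is a constant matrix times the pseudo-inverse of the measurement Jacobian. The target stays within a bounded distance of a non-degenerate planar formation, and the gain is stabilizing, minimum phase and the same on both axes. A positive-real condition with an explicit noise margin gives sub-Gaussian errors. For isotropic formations the margin is exact: beyond it, high moments diverge. The exact mean-square threshold is found for a target at the centre of a regular polygon. Finally, the equilateral triangle is shown to be the only triangle whose noise-free least-squares cost has no false stationary point for any interior target.

## 1 Introduction

A network of range sensors usually locates a target by linearizing its measurements at the current estimate (Foy, 1976). The accuracy depends on the geometry of the network, so filtering and deployment are often designed together (Martínez & Bullo, 2006).

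This paper concerns the design of Hu & Hu (2010). Their filter multiplies the range residuals by the pseudo-inverse of the Jacobian, as a Gauss–Newton step does, and feeds the result to a linear observer. Their sensors cover the target in equilateral triangles. Their Lyapunov inequality is derived in a ball around zero error, assuming that the Jacobian at the estimate stays uniformly well conditioned. However, white noise carries the estimate out of every ball with positive probability. Seen from a distant estimate, all sensors lie in nearly the same direction, and the gain is unbounded however well the target is covered.

Other stability results do not reach this regime. The analysis of the extended Kalman filter by Reif et al. (2000) needs small initial errors and noise. The global bounds of Karvonen et al. (2020) need linear measurements. The tracking bounds of Lesage-Landry et al. (2021) and Pun & So (2022) need a good initial point. Global noise-free convergence is known for other estimators, built on squared ranges or augmented states (Fidan et al., 2008; Batista et al., 2011). This leaves a question: if the sensors keep the *target* covered, when does the filter keep the target?

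We give two answers, which appear to be new.

The first is a set of noise thresholds, equal to the infimum, a weighted mean and the supremum of one frequency response (Theorem 1). Below the infimum the error is sub-Gaussian for every non-degenerate covering formation. For isotropic formations, high moments diverge above the infimum and the second moment diverges above the supremum. The weighted mean is the exact mean-square threshold at the centre of a regular polygon. The reason is that the unbounded part of the gain rotates the estimate about the target, so additive noise acts as multiplicative noise. Once this is seen, we borrow two ideas from linear equations with multiplicative noise: the $H_2$ criterion of Willems & Blankenship (1971), and the link between high moments and a control system (Arnold et al., 1986).

The second answer singles out the equilateral triangle. It is the only triangle in which no interior target produces a false stationary point (Theorem 2). This gives global error bounds that vanish with the noise, for high gain and a target that keeps away from the sides at bounded relative speed (Theorem 3). The closest earlier result is that of Fidan et al. (2008), who give sufficient regions for a weighted cost in *squared* ranges. For the unsquared cost used here, Compagnoni et al. (2017) describe the underlying range surface. Pun & So (2024) bound the number of critical points and give a condition for convexity, but with exact positive ranges the cost is never convex.

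Section 2 sets up the model. Section 3 proves the thresholds, Section 4 treats triangular formations, and Section 5 concludes.

We identify $\mathbb R^2$ with $\mathbb C$, so the imaginary unit $\mathrm j$ is a quarter turn. The Euclidean norm and inner product are $|\cdot|$ and $a\cdot b$, the spectral norm is $\|\cdot\|$, and $^*$ is the conjugate transpose. The Itô drift of a process $V$ is $\mathcal LV$. Positive constants $c,K$ may change from line to line. They do not depend on time or, unless indicated, on the initial error.

## 2 Problem formulation

Let $x\in\mathbb C$ be the position of the target. Let $v\in\mathbb C^m$ collect its velocity and the states of any exogenous system driving it:
$$
dx=bv\,dt,\qquad dv=(Av+f)\,dt+F\,dB. \tag{1}
$$
The row $b$ and the matrix $A$ are real, and $B$ is a standard Brownian motion. The unknown inputs $f,F$ are progressively measurable with $|f|,\|F\|\le q$. This includes the model of Hu & Hu with identical axes. It also includes a target manoeuvring with bounded acceleration among fixed sensors.

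Sensor $i$ has a continuous adapted position $s_i(t)$ and measures
$$
dy_i=\rho_i\,dt+\sigma\,dW_i,\qquad \rho_i=|x-s_i|,\qquad i=1,\dots,N, \tag{2}
$$
where $(W,B)$ is a standard Brownian motion. Let $\bar s$ be the centroid of the sensors and $S=\sum_i(s_i-\bar s)(s_i-\bar s)^T$.

**Assumption 1.** There are positive constants $R,\lambda,\Lambda$ such that $\rho_i\le R$ and $\lambda I\le S\le\Lambda I$ at all times.

The formation is *isotropic* if $\lambda=\Lambda$. A regular polygon of fixed size is isotropic, however it moves. Nothing is assumed about where the estimate is.

Given an estimate $\hat x$, put $r_i=|\hat x-s_i|$ and $u_i=(\hat x-s_i)/r_i$. If $r_i=0$, any unit vector may be used for $u_i$. The Jacobian $C$ has rows $u_i^T$. Since the sensors are not collinear, $J=C^TC$ is invertible, and we set $C^+=J^{-1}C^T$. The filter is
$$
\begin{aligned}
d\hat x&=b\hat v\,dt+k\,C^+(dy-r\,dt),\\
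d\hat v&=A\hat v\,dt+kl\,C^+(dy-r\,dt),
\end{aligned}\tag{3}
$$
with $k>0$ and $l\in\mathbb R^m$. Its gain has the form $MJ^{-1}C^T$ of Hu & Hu, with $M=k\,\mathrm{col}(1,l)\otimes I_2$. All statements concern an arbitrary solution with deterministic initial error.

The range residual satisfies the exact identity
$$
r-\rho=Ce-\Delta,\qquad e=\hat x-x,\qquad \Delta_i=\rho_i-u_i\cdot(x-s_i)\in[0,2R]. \tag{4}
$$
Thus the linearization remainder $\Delta$ is bounded. Put $w=\hat v-v-le$, $\xi=\mathrm{col}(e,w)$ and $Z=A-lb$. Then
$$
d\xi=\hat A\xi\,dt+\begin{pmatrix}kC^+(\Delta\,dt+\sigma\,dW)\\-f\,dt-F\,dB\end{pmatrix},
\qquad
\hat A=\begin{pmatrix}bl-k&b\\Zl&Z\end{pmatrix}. \tag{5}
$$

**Assumption 2.** The gain is stabilizing and minimum phase, that is, $\hat A$ and $Z$ are Hurwitz.

**Definition 1.** The filter *tracks* the target if $E|\xi(t)|^2\le K|\xi(0)|^2\exp(-ct)+K$ for all $t\ge0$. It *diverges in mean square* if $\liminf_{t\to\infty}t^{-1}\log E|\xi(t)|^2>0$.

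We use the strict Kalman–Yakubovich–Popov lemma, which needs no controllability (Rantzer, 1996).

**Lemma 1.** Let $Z$ be real and Hurwitz, and let $g$ be a real column. Let $\mathcal M(e,w)$ be a Hermitian form with real coefficients such that $\mathcal M(1,(\mathrm j\omega I-Z)^{-1}g)<0$ for all $\omega\in\mathbb R\cup\{\infty\}$. Then there is a real symmetric $P$ for which
$$\mathcal M(e,w)+2\,\mathrm{Re}\,w^*P(Zw+ge)$$
is negative definite.

## 3 Filter analysis

We first describe the gain at large errors, and then derive the thresholds.

### 3.1 The gain far from the target

**Lemma 2.** Under Assumption 1, with $K$ depending only on $N,R,\lambda,\Lambda$,
$$
|(C^+)^Te|\le K(1+|e|), \tag{6}
$$
$$
|e|^2/\Lambda-K(1+|e|)\le \mathrm{tr}\,J^{-1}\le |e|^2/\lambda+K(1+|e|). \tag{7}
$$
Moreover, there is a measurable decomposition
$$
C^+=\gamma\,(\mathrm je)\,\nu^T+D,\qquad |\nu|=1,\quad \Lambda^{-1/2}\le\gamma\le\lambda^{-1/2},\quad \|D\|\le K. \tag{8}
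$$

*Proof.* Put $\eta=\hat x-\bar s$, so that $|\eta-e|\le R$. We have $\sum_i r_i^2u_iu_i^T=S+N\eta\eta^T$ and $|r_i-|e||\le R$. Hence
$$
C^+(C^+)^T=J^{-1}\le(|e|+R)^2\,\Theta,\qquad \Theta=(\lambda I+N\eta\eta^T)^{-1}.
$$
Since $\eta^T\Theta\eta\le1/N$, we get $(e^T\Theta e)^{1/2}\le N^{-1/2}+R\lambda^{-1/2}$, which proves (6). The eigenvalues of $\Theta$ are $1/\lambda$ and $1/(\lambda+N|\eta|^2)$, which gives the upper bound in (7). The lower bound follows from $J^{-1}\ge(|e|-R)^2(\Lambda I+N\eta\eta^T)^{-1}$, valid for $|e|>R$.

For $|e|<1$, any admissible $\gamma,\nu$ satisfy (8). Otherwise let $\theta=e/|e|$ and write $C^+=\theta g_1^T+(\mathrm j\theta)g_2^T$. By (6), $g_1$ is bounded. Since $|g_1|^2+|g_2|^2=\mathrm{tr}\,J^{-1}$, (7) gives $|g_2|=\gamma|e|+O(1)$ with $\gamma$ in the stated interval. Take $\nu=g_2/|g_2|$, which is defined because $C^+$ has rank two. ∎

In particular, the coefficients of (5) grow at most linearly. All moments of $\xi$ are therefore finite on bounded time intervals.

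**Lemma 3.** Let Assumption 1 hold and $\sigma>0$.

(a) For every $L>0$ there is a time $t_0$ at which $|\xi(t_0)-\xi(0)-\mathrm{col}(L,0)|<1$ with positive probability.

(b) If a Hermitian form $U$ satisfies $U(1,0)>0$ and $\mathcal LU\ge c|\xi|^2-K$, the filter diverges in mean square.

*Proof.* (a) By Girsanov's theorem, there is an equivalent measure $\mathbb Q$ under which $W$ has the bounded drift $C(L,0)^T/(k\sigma t_0)$ on $[0,t_0]$. As $C^+C=I$, this adds the drift $L/t_0$ to $e$. By linear growth and Gronwall's inequality, $E_{\mathbb Q}\sup_{t\le t_0}|\xi|^2$ is bounded uniformly in $t_0\le1$, for fixed $L$ and $\xi(0)$. Hence
$$E_{\mathbb Q}|\xi(t_0)-\xi(0)-\mathrm{col}(L,0)|^2=O(t_0),$$
and a small $t_0$ suffices.

(b) The hypothesis gives $\mathcal LU\ge c_1(U-K_1)$ with $c_1>0$. By (a) with $L$ large, the event $\Omega=\{U(\xi(t_0))\ge K_1+1\}$ has positive probability for some $t_0$. For $t\ge t_0$ we obtain
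$$E[(U(\xi(t))-K_1)1_\Omega]\ge\Pr(\Omega)\exp(c_1(t-t_0)).$$
Since $U\le K|\xi|^2$, the claim follows. ∎

### 3.2 Noise thresholds

Let $\Pi$ be the projection onto the first coordinate of $\xi$, and define
$$
Y(z)=z+k-bl-b(zI-Z)^{-1}Zl,\qquad h(\omega)=\mathrm{Re}\,Y(\mathrm j\omega).
$$
The first diagonal entry of $(zI-\hat A)^{-1}$ is $1/Y(z)$. Thus $k/Y$ is the transfer function of the linearized filter from measured to estimated position. Put
$$
h_-=\inf_\omega h,\qquad h_0=\frac{\pi}{\int_{\mathbb R}|Y(\mathrm j\omega)|^{-2}d\omega},\qquad h_+=\sup_\omega h,\qquad \kappa=\frac{k^2\sigma^2}{2\lambda}.
$$
The impulse response of $1/Y$ starts at $1$, so $\int h|Y|^{-2}d\omega=\int\mathrm{Re}(1/Y)\,d\omega=\pi$. Hence $h_0$ is a weighted mean of $h$, and $h_-\le h_0\le h_+$.

**Theorem 1.** Under Assumptions 1 and 2, the following hold for every initial error.

(i) If $\kappa<h_-$, the filter tracks the target, and $\sup_tE\exp(c|\xi(t)|^2)<\infty$ for some $c>0$.

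(ii) Let $\sigma>0$. Suppose either that the formation is isotropic and $\kappa>h_-$, or that $h_-<0$ and $\kappa$ is below a positive constant depending only on $\hat A$. Then, for all sufficiently large $p$,
$$\limsup_{t\to\infty}t^{-1}\log E|\xi(t)|^p>0.$$

(iii) If the formation is isotropic and $\kappa>h_+$, the filter diverges in mean square.

(iv) Suppose the target stays at the centre of a regular polygon of sensors with circumradius $R$, and take $\lambda=\Lambda=NR^2/2$. Then the filter tracks the target if $\kappa<h_0$ and diverges in mean square if $\kappa>h_0$.

*Proof of (i) and (iii).* For real symmetric $P$, let $V=|e|^2+w^*Pw$. Define
$$
\mathcal M(e,w)=2\,\mathrm{Re}\,\bar e\,[(bl-k+\kappa)e+bw].
$$
The gain contributes $2k\,e\cdot C^+\Delta+k^2\sigma^2\,\mathrm{tr}\,J^{-1}$ to $\mathcal LV$. By (4), (6) and (7),
$$
\mathcal LV\le\mathcal M(e,w)+2\,\mathrm{Re}\,w^*P(Zw+Zle)+O(1+|\xi|), \tag{9}
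$$
with equality for isotropic formations. Also,
$$
\mathcal M(1,(\mathrm j\omega I-Z)^{-1}Zl)=2(\kappa-h(\omega)).
$$

If $\kappa<h_-$, Lemma 1 gives a $P$ that makes the quadratic part of (9) negative definite. Setting $e=0$ shows $Z^TP+PZ<0$, so $P>0$. Thus $\mathcal LV\le-cV+K$, and the filter tracks. By (6), $d\langle V\rangle\le K(1+V)\,dt$. For small $\epsilon>0$ it follows that
$$
\mathcal L\exp(\epsilon V)\le\epsilon\exp(\epsilon V)\,[-cV+K+\epsilon K(1+V)]\le-\exp(\epsilon V)+K'.
$$
Localization and Fatou's lemma complete the proof of (i).

If $\kappa>h_+$, apply Lemma 1 to $-\mathcal M$ and change the sign of the resulting $P$. The quadratic part of (9) is then positive definite. For an isotropic formation, Lemma 3(b) gives (iii).

*Proof of (iv).* We first show that $C^+\Delta$ is bounded. Let $a_i=s_i-x$, $\ell=|e|$ and $\theta=e/\ell$. As $\ell\to\infty$,
$$
u_i=\theta-\ell^{-1}(a_i\cdot\mathrm j\theta)\,\mathrm j\theta+O(\ell^{-2}),\qquad \Delta_i=R+a_i\cdot\theta+O(\ell^{-1}).
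$$
We have $\sum a_i=0$ and $\sum a_ia_i^T=\lambda I$. In the basis $(\theta,\mathrm j\theta)$, therefore,
$$
J=\begin{pmatrix}N+O(\ell^{-2})&O(\ell^{-2})\\O(\ell^{-2})&\lambda\ell^{-2}+O(\ell^{-3})\end{pmatrix},\qquad
C^T\Delta=\begin{pmatrix}O(1)\\O(\ell^{-2})\end{pmatrix}.
$$
Cramer's rule gives $C^+\Delta=O(1)$. Hence, for every real symmetric $Q$,
$$
\mathcal L(\xi^*Q\xi)=\xi^*(\hat A^TQ+Q\hat A)\xi+2\kappa Q_{11}|e|^2+O(1+|\xi|).
$$
Let $Q^0\ge0$ and $Q^1>0$ solve $\hat A^TQ^0+Q^0\hat A=-\Pi$ and $\hat A^TQ^1+Q^1\hat A=-I$. Parseval's identity gives $Q^0_{11}=1/(2h_0)$. For $Q=Q^0\pm\epsilon Q^1$, the drift is
$$
(\kappa/h_0-1\pm2\epsilon\kappa Q^1_{11})|e|^2\mp\epsilon|\xi|^2+O(1+|\xi|).
$$
Take $\epsilon$ small. The upper signs prove tracking when $\kappa<h_0$. The lower signs and Lemma 3(b) prove divergence when $\kappa>h_0$.

*Proof of (ii).* We find a rate of rotation that destabilizes the error, and show that the noise imitates it with sufficient probability.

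*Step 1: an unstable rotation.* Let $\kappa_0=\kappa$ in the first case and $\kappa_0=0$ in the second. Then $h(\omega)<\kappa_0$ for some finite $\omega$, whereas $\mathrm{Re}\,Y(a+\mathrm j\omega)\to\infty$ as $a\to+\infty$. So there are $z_0$ with $\mathrm{Re}\,z_0>0$ and a real $\beta$ such that $Y(z_0)=\kappa_0+\mathrm j\beta$. The matrix
$$
G=\hat A+(\kappa_0+\mathrm j\beta)\Pi
$$
has the eigenvalue $z_0$, with left eigenvector $(1,\,b(z_0I-Z)^{-1})$.

Split $\xi=\xi_u+\xi_s$ according to the eigenvalues of $G$ with positive and nonpositive real part. The left eigenvector shows that $\mathrm{col}(1,0)$ has a nonzero unstable component. Choose norms $|\cdot|'$ on the two subspaces and numbers $1<\vartheta_s<\vartheta<\vartheta_u$ such that
$$
|\exp(G)\xi_u|'\ge\vartheta_u|\xi_u|',\qquad |\exp(G)\xi_s|'\le\vartheta_s|\xi_s|'.
$$
Rescale the second norm so that $\mathrm{col}(1,0)$ satisfies $|\xi_s|'<|\xi_u|'$.

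*Step 2: one unit of time.* With $\gamma$ from (8), put $\kappa_t=k^2\sigma^2\gamma^2/2\le\kappa$. Fix $\delta\in(0,1]$ and suppose that $|\kappa_t-\kappa_0|\le\delta$ at all times. This is automatic in the first case, and holds in the second when $\kappa\le\delta$.

We claim that for every $t_1$, with conditional probability at least some $p_0>0$ given the past at $t_1$,
$$
|\xi(t_1+1)-\exp(G)\xi(t_1)|\le K_0\delta|\xi(t_1)|+K_\delta. \tag{10}
$$
Here $K_0$ depends only on $\hat A$ and $G$. The constants $p_0,K_\delta$ do not depend on $t_1$ or on the past.

Define an angle $\psi$ by
$$\psi(t_1)=0,\qquad d\psi=k\gamma\,\nu^T(\Delta\,dt+\sigma\,dW)-\beta\,dt.$$
Call an Itô differential *bounded* if its drift and diffusion coefficients are bounded by a constant. By (5) and (8),
$$
de=[(bl-k+\mathrm j\beta)e+bw]\,dt+\mathrm je\,d\psi+\text{bounded terms}.
$$
Moreover, $d\langle\psi\rangle=2\kappa_t\,dt$ and $d\langle e,\psi\rangle=(2\kappa_t\,\mathrm je+O(1))\,dt$. Itô's formula for $\tilde e=\exp(-\mathrm j\psi)e$ gives
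$$
d\tilde e=[(bl-k+\kappa_t+\mathrm j\beta)\tilde e+\exp(-\mathrm j\psi)\,bw]\,dt+\text{bounded terms}.
$$
Thus $X=\mathrm{col}(\tilde e,w)$ satisfies
$$
dX=(G+G_t)X\,dt+d\mathcal R,\qquad \|G_t\|\le K_0(\delta+|\psi|),
$$
where $d\mathcal R$ is bounded and $\mathcal R(t_1)=0$.

Because $\sigma\gamma$ is bounded below, a Girsanov transformation with bounded kernel removes the drift of $\psi$. Under the new measure, $\psi$ on $[t_1,t_1+1]$ is a Brownian motion run for a time at most $2\kappa$. It therefore stays in $[-\delta,\delta]$ with conditional probability bounded below. The density has bounded conditional second moment. By the Cauchy–Schwarz inequality, the same event has conditional probability at least some $2p_0>0$ under the original measure.

By Doob's inequality, $\sup|\mathcal R|$ over this interval exceeds a large constant with conditional probability at most $p_0$. With conditional probability at least $p_0$, then, $|\psi|\le\delta$ and $|\mathcal R|$ stays below that constant. On this event, Gronwall's inequality and $|\xi-X|\le\delta|X|$ give (10).

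*Step 3: iteration.* Let $\mathcal K=\{\xi:|\xi_s|'\le|\xi_u|',\ |\xi_u|'\ge L_0\}$. Choose $\delta$ small, depending only on $\hat A$ and $G$, and then $L_0$ large. For $\xi(t_1)\in\mathcal K$, both components of the error in (10) are then at most
$$\min(\vartheta_u-\vartheta,\ \vartheta-\vartheta_s)\,|\xi_u(t_1)|'.$$
So (10) keeps $\xi$ in $\mathcal K$ and multiplies $|\xi_u|'$ by at least $\vartheta$.

By Lemma 3(a) with $L$ large, $\xi(t_0)\in\mathcal K$ with some probability $p_1>0$. Hence $E|\xi(t_0+n)|^p\ge c^p\,p_1(p_0\vartheta^p)^n$ for all $n$. This grows exponentially once $p_0\vartheta^p>1$. ∎

**Remark 1.** In case (iv), linearization predicts that measurement noise causes a position variance of $R^2\kappa/h_0$ on each axis. The threshold is thus reached exactly when the predicted standard deviation equals the radius of the formation.

**Remark 2.** For a target with white-noise acceleration, $m=1$, $b=1$, $A=0$ and $l>0$. Then $h(\omega)=k-l\omega^2/(\omega^2+l^2)$, so
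$$
h_-=k-l,\qquad h_0=\frac{k^2}{k+l},\qquad h_+=k.
$$
The damping ratio is $\frac12\sqrt{k/l}$. If it is below $\frac12$, arbitrarily weak measurement noise makes high moments diverge, for every formation satisfying Assumption 1. For the Kalman tuning $l=k/2$ and an equilateral triangle of side $a$, the three thresholds are $k\sigma^2/a^2=\frac12,\ \frac23$ and $1$.

## 4 Triangular deployment of sensors

Three sensors at mutual distances at most $a$ have $\mathrm{tr}\,S\le a^2$. Hence $\lambda\le a^2/2$, with equality only for the equilateral triangle, which therefore has the best noise margin in Theorem 1(i). A bounded error need not be small, however, since the filter may rest at a wrong point. We now show that the same triangle is the only one that always excludes this.

Let $N=3$ and $\Phi=\frac12|r-\rho|^2$. Call $\hat x\ne x$ a *false fix* if
$$
C^T(r-\rho)=\sum_i(r_i-\rho_i)u_i=0 \tag{11}
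$$
for some admissible $u_i$. Away from the sensors, this says that $\hat x$ is a stationary point of $\Phi$. If the target and sensors are at rest, a false fix with $\hat v=0$ is an equilibrium of the noise-free filter for every gain.

**Theorem 2.** If the sensors form an equilateral triangle, no target in its interior has a false fix. For every other non-degenerate triangle, a nonempty open set of interior targets have a false fix away from the sensors.

*Proof.* Consider the equilateral triangle of side $1$. Let $\alpha_i>0$ and $\mu_i$ be the barycentric coordinates of $x$ and of a supposed false fix $\hat x$. The strict triangle inequality gives
$$
\rho_i<1-\alpha_i,\qquad \rho_1+\rho_2+\rho_3<2. \tag{12}
$$
The numbers $H_i=\rho_i^2-r_i^2$ are the values at $s_i$ of an affine function with gradient $2e$. Its values at $\hat x$ and $x$ are $|e|^2$ and $-|e|^2$. Since $S=I/2$, we have
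$$
\sum\mu_iH_i=|e|^2,\qquad \sum\alpha_iH_i=-|e|^2,\qquad \sum H_i^2\ge4e^TSe=2|e|^2. \tag{13}
$$

Suppose first that $\hat x$ is not a sensor. Up to scale, the only linear relation among the vectors $\hat x-s_i$ is $\sum\mu_ir_iu_i=0$. So (11) means that, for some $\tau$,
$$
\rho_i=r_i(1+\tau\mu_i),\qquad H_i=\tau\mu_ir_i(r_i+\rho_i). \tag{14}
$$
The first identity in (13) gives $\tau>0$. The second then shows that some $\mu_i$ is negative. After relabelling, two cases remain, and we include $\hat x=s_1$ in the first.

*Case 1: $\mu_2,\mu_3\le0$.* Here $0\le r_1\le\rho_1$. For $i=2,3$,
$$
\hat x-s_i=(s_1-s_i)+|\mu_2|(s_1-s_2)+|\mu_3|(s_1-s_3).
$$
These two vectors have length at least $1$ and lie in a cone of angle $60^\circ$. Hence $u_2\cdot u_3\ge\frac12$, and $r_i-\rho_i>\alpha_i$ for $i=2,3$ by (12). Now (11) yields
$$
\rho_1^2\ge(\rho_1-r_1)^2=|(r_2-\rho_2)u_2+(r_3-\rho_3)u_3|^2>\alpha_2^2+\alpha_2\alpha_3+\alpha_3^2=\rho_1^2,
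$$
a contradiction.

*Case 2: $\mu_1<0<\mu_2,\mu_3$.* The relation $\sum\mu_ir_iu_i=0$ and the triangle inequality give $\sum\mu_ir_i\ge0$. By (12) and (14),
$$
\sum r_i\le\sum r_i+\tau\sum\mu_ir_i<2. \tag{15}
$$
By Ptolemy's inequality, each $r_i$ is at most the sum of the other two, so $r_i<1$. Therefore $r_i(r_i+\rho_i)<2$, and (13) and (14) give
$$
\tau|e|^2=\sum\frac{H_i^2}{r_i(r_i+\rho_i)}\ge|e|^2.
$$
Thus $\tau\ge1$. Next,
$$
2>r_1+r_3\ge(\hat x-s_1)\cdot(s_2-s_1)+(\hat x-s_3)\cdot(s_2-s_3)=\tfrac12(1+3\mu_2).
$$
So $\mu_2<1$, and likewise $\mu_3<1$. Any two of the $r_i$ sum to at least $1$. Hence (15) and $\tau\ge1$ imply
$$
2>\sum(1+\mu_i)r_i=(1-\mu_1)(r_2+r_3)+(1-\mu_2)(r_1+r_3)+(1-\mu_3)(r_1+r_2)\ge2.
$$
This contradiction proves the first assertion.

Now take a triangle that is not equilateral, labelled so that $|s_1-s_3|<|s_2-s_3|$. As $\hat x\to s_i$,
$$
\nabla\Phi=-\rho_iu_i+g_i+o(1),\qquad g_i=\sum_{n\ne i}(|s_i-s_n|-\rho_n)\frac{s_i-s_n}{|s_i-s_n|}.
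$$
The winding number of $\nabla\Phi$ on a small circle about $s_i$ is thus $1$ if $|g_i|<\rho_i$, and $0$ if $|g_i|>\rho_i$.

Some interior target has $\rho_3=|s_1-s_3|$. For it, $|g_1|=\big||s_1-s_2|-\rho_2\big|<\rho_1$, and the inequality $|g_1|<\rho_1$ persists nearby.

Each function $|g_i|^2-\rho_i^2$ is real analytic in $x$ away from the sensors, and it is not identically zero. Indeed, let $\varphi$ be the angle of the triangle at $s_i$. Then $|g_i|/\rho_i$ tends to $2\cos(\varphi/2)$ as $x\to\infty$, and to the different value $2\cos^2(\varphi/2)$ as $x\to s_i$ along the bisector. So a nonempty open set of interior targets have $|g_1|<\rho_1$ and $|g_i|\ne\rho_i$ for $i=2,3$.

For such a target, the winding numbers about the sensors sum to at least $1$. The winding number about $x$ is $1$, since the Hessian there is $J>0$. On a large circle $\nabla\Phi=3\hat x+O(1)$, so the total is only $1$. Hence $\nabla\Phi$ has another zero. ∎

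**Remark 3.** The false fixes in the second assertion are not claimed to be attracting. The first assertion does not extend to all exterior targets: with sensors at the cube roots of unity, $x=5/3$ has the false fix $\hat x=-1$.

Theorem 2 gives a global error bound that vanishes with the noise.

**Theorem 3.** Fix $A,b,l$ with $Z$ Hurwitz. Let the sensors form an equilateral triangle of fixed side. Suppose that the barycentric coordinates of the target stay above a positive constant, and that each $s_i-x$ is Lipschitz in time with a fixed constant. Then there are $k_0,\epsilon_0,c,K>0$, independent of $k,\sigma,q$ and $\xi(0)$, such that $k\ge k_0$ and $k\sigma^2\le\epsilon_0$ imply
$$
E|\xi(t)|^2\le K|\xi(0)|^2\exp(-ct)+K(k^2\sigma^2+q^2), \tag{16}
$$
$$
\limsup_{t\to\infty}E|e(t)|^2\le K(k\sigma^2+q^2/k^2). \tag{17}
$$
In particular, for $\sigma=q=0$ the filter converges exponentially from every initial estimate.

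*Proof.* Assumption 1 holds, and the ranges $\rho_i$ are bounded below. With $u_i^0=(x-s_i)/\rho_i$ we have $|u_i-u_i^0|\le2|e|/\rho_i$. We first show that, for some $c_0>0$,
$$
c_0|e|\le|CC^+(r-\rho)|\le|r-\rho|\le\sqrt3\,|e|. \tag{18}
$$
Since $CC^+$ is an orthogonal projection, only the first inequality needs proof. By (4), $|CC^+(r-\rho)|\ge|Ce|-|\Delta|$.

For small $e$, (7) gives $|Ce|\ge c|e|$, while $\Delta_i=\frac12\rho_i|u_i-u_i^0|^2=O(|e|^2)$. For large $e$, we have $|Ce|-|\Delta|\ge|r-\rho|-2|\Delta|\ge|e|-K$. In the remaining range, the admissible tuples $(x,\hat x,u_1,u_2,u_3)$ form a compact set in the frame of the triangle. On it, $CC^+(r-\rho)$ is continuous, and it is nonzero by Theorem 2. This proves (18), and shows that $\Phi$ is comparable to $|e|^2$.

Regard $\Phi$ as a function of $e$ and of $a_i=s_i-x$. Its gradient in $e$ is $C^T(r-\rho)$. Its gradient in $a_i$ is $-(r_i-\rho_i)(u_i-u_i^0)=O(|e|^2)$. Its Hessian in $e$ is at most $3I$, because
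$$
\Phi=\tfrac12\sum(r_i^2+\rho_i^2)-\sum\rho_ir_i \tag{19}
$$
and each $r_i$ is convex in $e$. Also,
$$de=[ble+bw-kC^+(r-\rho)]\,dt+k\sigma C^+dW.$$
Itô's formula, (7) and (18) now give
$$
\mathcal L\Phi\le-kc_0^2|e|^2+K|e|(|e|+|w|)+Kk^2\sigma^2(1+|e|^2). \tag{20}
$$

We need (20) only after integrating in time and taking expectations. In that form, the singularities at the sensors do no harm. If $\sigma>0$, replace $r_i$ in the last sum of (19) by the convex function $(r_i^2+\epsilon^2)^{1/2}$ and let $\epsilon\to0$. The times with $\hat x=s_i$ form a null set, by the occupation formula and $J^{-1}\ge I/3$, so dominated convergence applies. If $\sigma=0$, then $\hat x-s_i$ is absolutely continuous, and its derivative vanishes almost everywhere on its zero set. The chain rule then holds almost everywhere.

Let $\Psi=w^*P_0w$, where $Z^TP_0+P_0Z=-I$. For large $k_0$ and small $\epsilon_0$, (20), (5) and Young's inequality yield
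$$
\mathcal L\Phi\le-ck\,\Phi+K(\Psi/k+k^2\sigma^2),\qquad \mathcal L\Psi\le-c\,\Psi+K(\Phi+q^2).
$$
Adding these inequalities and enlarging $k_0$ proves (16). The upper limits $\bar\Phi,\bar\Psi$ of $E\Phi,E\Psi$ are then finite, and they satisfy
$$\bar\Phi\le K(\bar\Psi/k^2+k\sigma^2),\qquad \bar\Psi\le K(\bar\Phi+q^2).$$
For large $k_0$, this gives (17). ∎

## 5 Conclusion

Covering the target does not by itself make the Gauss–Newton range filter stable. For the gains considered here, a positive-real margin larger than $k^2\sigma^2/(2\lambda)$ gives sub-Gaussian errors, and for isotropic formations no smaller margin does. Among triangles, only the equilateral one is free of false fixes for all interior targets. We have not treated equality in the thresholds, and for isotropic formations with an off-centre target the mean-square behaviour between $h_-$ and $h_+$ remains open. Coverage was assumed throughout. Whether sensors steered by the estimate can maintain it is a separate problem.
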